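# An Ohm's Law for Latency in Acyclic Networks with Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study file transfers over store-and-forward networks in which every relay divides each received fraction among its outgoing channels. The network is an arbitrary directed acyclic graph with arbitrary capacities. Every channel has its own queue, and a transmission may be suspended and resumed. To a traffic allocation we attach its congestion $K$ and its resistance $R$, the electrical energy it dissipates on the tree of paths from the source. Any scheme that delivers one file every $P$ time units with latency $T$ yields an allocation with $K\le\min\{P,T\}$ and $R\le T$. Conversely, for $0<\varepsilon\le1$, any allocation can be converted into a scheme with period at most $(1+\varepsilon)K$ and latency at most $(1+\varepsilon)K+O(\varepsilon^{-9})R$. The constant does not depend on the network. The minimum latency is therefore within a universal factor of $\min\max\{K,R\}$, which we show how to approximate in polynomial time. As applications, we prove that receive diversity keeps the latency independent of the number of hops and that fixed allocation vectors can lose a logarithmic factor. We also obtain the exact asymptotic average latency of long tandem networks with known quasi-static Nakagami-$m$ fading.

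## I. INTRODUCTION

### A. Background and Motivation

The max-flow min-cut theorem gives the rate at which a network can carry a long stream of data. It does not give the time that one file needs. A store-and-forward relay must receive a fraction of the file completely before passing it on, so the latency depends on how the file is cut and on how the pieces queue.

Yang, Haenggi, and Xiao [1] posed this problem for millimeter-wave (mm-wave) relays with several parallel channels per hop. In their model, every fraction that reaches a relay is cut again, into one piece per outgoing channel. Two effects then compete:

(i) The fractions shrink as they travel, so later hops can be pipelined.

(ii) The fractions multiply, acquire different sizes, and meet again in queues. As noted in [1], their orders of arrival soon become too complicated for a direct calculation.

This paper identifies a static quantity that governs the latency of such networks, in the way that the minimum cut governs their throughput.

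### B. Related Works

The closest work is [1], which evaluates a local scheme $\mathcal M_{\rm local}$ and a recursive global scheme $\mathcal M_{\rm global}$ on tandem networks. A small cooperative network is optimized by exhaustive search in [2]. Dividing a job to overlap successive stages is also the subject of lot streaming [3], [4] and of divisible load theory [5]. Flows over time [6], [7] cover general graphs, but they treat traffic as a fluid that need not wait for the end of a fraction.

For unit packets on unit-capacity links, Leighton, Maggs, and Rao [8] proved that schedules of length $O(\text{congestion}+\text{dilation})$ exist. Srinivasan and Teo [9] added the choice of routes. Our problem has unequal transmission times and tree-shaped precedence, and each feature is known to break the bound of [8] in general. Feige and Scheideler [10] showed this for unequal non-preemptive operations, and Haeupler, Hershkowitz, and Wajc [11] showed it for multicast trees. We avoid a loss that grows with the network by changing the allocation while scheduling it.

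Several tools below are classical:

- energies of flows on graphs and trees [12], and the equal-path-length property of energy minimizers [13];
- rounding nearly equal sizes to a common value, as in bin packing [14];
- busy-period bounds for periodic traffic [15], [16];
- the van der Corput sequence [17];
- majorization [18].

### C. Objective and Contributions

Our objective is the best latency over all allocations and schedules, on every acyclic network with one source and one destination. The contributions are as follows.

- With per-channel queues and suspendable transmissions, congestion and resistance characterize the whole throughput–latency region (Theorem 2). The characterization loses a factor $1+\varepsilon$ in throughput and a factor depending only on $\varepsilon$ in latency. It is asymptotically exact when the resistance is negligible against the congestion.
- Suspension can be replaced by fixed sub-bands with first-in-first-out (FIFO) service, at a logarithmic cost in the resistance term (Corollary 2).
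- Although there may be exponentially many fractions, the characterizing quantity can be approximated by convex programs of polynomial size (Theorem 3).
- We determine the exact optimum without pipelining (Theorem 1), and we quantify the gains from pipelining and from size-dependent splitting (Sec. IV). We also derive the asymptotic average latency of tandem networks with quasi-static fading (Sec. V).

The universal constants are large and have not been optimized. The results describe how latency scales and are not numerical design rules.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network is a finite directed acyclic multigraph $G=(V,E)$ with source $s$ and destination $d$. Every node lies on an $s$–$d$ path. Channel $e\in E$ has capacity $C_e>0$, and $C_{\rm cut}$ denotes the capacity of a minimum $s$–$d$ cut.

As in [1], files have size 1 and are infinitely divisible, channels do not interfere, and relays are full-duplex with unlimited buffers. A node cuts each completely received fraction into at most one piece per outgoing channel. Fractions are reassembled only at $d$.

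A fraction is thus identified by the path $p$ that it has followed from $s$. An *allocation* is a family of sizes $\theta_p\ge0$ such that

$$\theta_\emptyset=1,\qquad \theta_p=\sum_{e\text{ leaving }v}\theta_{pe}\quad\text{whenever $p$ ends at }v\ne d. \tag{1}$$

Fraction $pe$ needs $\theta_{pe}/C_e$ units of exclusive time on channel $e$, all of it after fraction $p$ has been received.

Our service rules are more permissive than those of [1], where a relay serves one fraction at a time in FIFO order. Here each outgoing channel has its own queue, may idle, and may suspend one fraction in favor of another. Suspension creates no new fractions, since the receiver must still wait for the whole of the suspended one. Our lower bounds also hold under the rules of [1]. We do not claim our general upper bound under those rules.

### B. Problem Formulation

**Definition 1.** *A pair $(P,T)$ is achievable if files released at $s$ at times $0,P,2P,\dots$ can each be delivered completely to $d$ within time $T$ of their release. Different files may use different allocations. The infimum of the delivery time of a single file is denoted by $\tau^*$.*

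Let $f_e$ be the sum of $\theta_p$ over the paths whose last channel is $e$. These *loads* form a unit $s$–$d$ flow. Let $C_p$ be the capacity of the last channel of $p$. The *congestion* and the *resistance* of $\theta$ are

$$K(\theta)\triangleq\max_{e}\frac{f_e}{C_e},\qquad R(\theta)\triangleq\sum_{p\neq\emptyset}\frac{\theta_p^2}{C_p}, \tag{2}$$

and we set

$$\Lambda\triangleq\min_\theta\max\{K(\theta),R(\theta)\}.$$

By (1), $\theta$ is a unit current on the tree of paths, and $R$ is its energy when capacities are read as conductances. Every unit flow $f$ is the load vector of a *proportional allocation*, in which each node splits all fractions in proportion to its outgoing flows. Hence $\min_\theta K=1/C_{\rm cut}$.

As an example, take $H$ hops in tandem, each with $m$ unit-capacity channels, and split equally. Then $K=1/m$ and $R=\sum_{h=1}^Hm^{-h}$. For $m=1$ the resistance is $H$, which is the latency. For $m\ge2$ it is bounded in $H$.

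## III. TRAFFIC ALLOCATION FOR ACYCLIC NETWORKS

We first solve the problem without pipelining, where the ordinary electrical energy appears. We then treat the unrestricted problem and discuss computation.

### A. Latency for Networks Without Pipelining

Call a scheme a *batch scheme* if each relay forwards nothing until it holds all of its fractions of the file. The scheme $\mathcal M_{\rm local}$ is of this kind.

**Theorem 1.** *The minimum single-file latency over batch schemes is*

$$R_G\triangleq\min_f\sum_e f_e^2/C_e,$$

*where $f$ ranges over nonnegative unit $s$–$d$ flows.*

*Proof.* Let $t_v$ be the time at which $v$ holds all its fractions, with $t_s=0$. A used channel $e=(v,w)$ forces $t_w-t_v\ge f_e/C_e$. Multiplying by $f_e$ and summing gives $t_d\ge R_G$.

Now let $f$ be the minimizer, and give channel $e$ the length $f_e/C_e$. Every $s$–$d$ path in the support of $f$ is a shortest path, since otherwise moving a little flow to a shorter one would lower the energy. Averaging over a path decomposition shows that their common length is $R_G$. With the proportional allocation, and with each node starting as soon as it may, the batch scheme finishes at that time. □

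For a tandem network, $R_G$ is the sum of the reciprocal sum capacities of the hops, as in [1, Theorem 1].

### B. Latency for Networks With Pipelining

*1) A lower bound and a monotonicity property:* The first lemma explains why resistance is a time.

**Lemma 1.** *If a file is delivered within time $T$ using $\theta$, then $K(\theta)\le T$ and $R(\theta)\le T$.*

*Proof.* The first bound is immediate. For an $s$–$d$ path $q$ with $\theta_q>0$, the nonempty prefixes $p$ of $q$ are transmitted one after another, so $\sum_{p}\theta_p/C_p\le T$. Multiply by $\theta_q$ and sum over $q$. The paths $q$ that extend $p$ have total weight $\theta_p$, which gives $R\le T$. □

The second lemma shows that a larger fraction may be assumed to send at least as much as a smaller one on every channel.

**Lemma 2.** *Let $\theta$ minimize $R$ among the allocations with given loads. At each node $v\neq d$ there are nondecreasing functions $y_e\ge0$, one per outgoing channel, such that $\sum_ey_e(x)=x$ and $\theta_{pe}=y_e(\theta_p)$ for all $p$ ending at $v$. They are defined from $x=0$ up to the largest such $\theta_p$.*

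*Proof.* Suppose that $p,q$ end at $v$, with $\theta_p\ge\theta_q$ and $\theta_{pe}<\theta_{qe}$. By (1), some $e'$ satisfies $\theta_{pe'}>\theta_{qe'}$. Using (1) repeatedly, extend $e$ to a $v$–$d$ path all of whose nonempty prefixes $u$ satisfy $\theta_{pu}<\theta_{qu}$. Likewise extend $e'$ to a path whose nonempty prefixes $u'$ satisfy $\theta_{pu'}>\theta_{qu'}$.

Move an amount $t>0$ from every $qu$ to $pu$, and from every $pu'$ to $qu'$. This preserves (1) and all loads. For small $t$ it brings each affected pair of sizes closer together, so $R$ strictly decreases, a contradiction.

Thus $\theta_p\ge\theta_q$ implies $\theta_{pe}\ge\theta_{qe}$. Define $y_e$ by linear interpolation through $(0,0)$ and the points $(\theta_p,\theta_{pe})$. □

*2) Trains and addresses:* We now build a periodic schedule from an allocation $\theta$ as in Lemma 2. The idea is to collect fractions of nearly equal size into trains that are spread evenly over the period. By Lemma 2, splitting preserves both the trains and their order by size. Retiming is therefore needed only when streams meet or trains are combined, and we will show that its total cost is small.

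Write $K=K(\theta)$ and $R=R(\theta)$. Given $0<\varepsilon\le1$, let $Q$ be the power of two with $128/\varepsilon\le Q<256/\varepsilon$. Put

$$P_0=\Big(1+\frac8Q\Big)K,\quad \sigma=1+\frac3Q,\quad \ell_0=Q^5,\quad \eta_\ell=\frac1Q\min\Big\{\frac{\ell}{\ell_0},\frac{\ell_0}{\ell}\Big\}^{1/2}.$$

Throughout, $\ell$ ranges over $1,2,4,\dots$, so that $\sum_\ell\eta_\ell<6/Q$.

In the construction, each fraction has a size and a *clock*, which is the time at which it is next handled. Delaying a fraction increases its clock. We also allow sizes to be trimmed. The lost data will be restored by rescaling at the end.

A *train* $A$ consists of $\ell_A$ fractions of a common size $x_A>0$, where the *length* $\ell_A$ is a power of two. It is *long* if $\ell_A\ge\ell_0$, and *short* otherwise. A *stream* is a collection of trains at one node or channel. Its long trains are ordered by nonincreasing size, and it carries real offsets $\phi_0,\phi_1,\dots$. The *rank* $r_A$ of a long train is the number of fractions in the long trains before it. A collection of trains is *reduced* if, for any two of the same length $\ell$, the smaller size is at most $1-\eta_\ell$ times the larger.

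The fractions of a long train hold $\ell_A$ consecutive integer *addresses*. Let $b_A=\ell_A/Q$. When addresses are issued, the first one is the multiple of $b_A$ in $[\sigma r_A+b_A,\sigma r_A+2b_A)$. The train then falls into $Q$ *cars* of $b_A$ consecutive addresses. Its *drift* is the total absolute change of its rank since its addresses were issued.

The addresses in $[2^i,2^{i+1})$ form *class* $i$. For $a=\sum_j a_j2^j$ in binary, let $\nu(a)=\sum_j a_j2^{-j-1}$. We maintain two invariants.

**(I1)** Every long train $A$ has drift at most $b_A/2$.

**(I2)** A fraction with address $a$ in class $i$ has clock $\equiv\phi_i+P_0\nu(a)\pmod{P_0}$.

Since $\sigma\le2$ and $\sigma\ell_A=\ell_A+3b_A$, (I1) places the addresses of $A$ inside

$$[\sigma r_A,\ \sigma(r_A+\ell_A)). \tag{3}$$

In particular, the addresses in a stream are distinct.

Call a set of $b$ equally spaced points of $\mathbb R/P_0\mathbb Z$ a *$b$-grid*. If $b$ is a power of two, then $P_0\nu$ maps any $b$ consecutive integers starting at a multiple of $b$ onto a $b$-grid. A car starts at a positive multiple of $b_A$, so it lies in one class, and by (I2) its clocks form a $b_A$-grid. Any such grid is carried to any other by a common delay below $P_0/b_A$.

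We can therefore *readdress* a long train: issue fresh addresses, reset its drift to zero, and establish (I2) for any prescribed offsets. This delays each of its fractions by less than $P_0/b_A$. A train is readdressed whenever it is *overdue*, meaning that a change of rank has made it violate (I1).

*3) Operations on streams:* The construction uses five operations.

**Split.** For each outgoing channel $e$, form a stream by replacing every size $x$ with $y_e(x)$ and deleting the trains of size zero. Clocks, order, addresses, drifts, and offsets are inherited. Since $y_e$ is nondecreasing, the deleted long trains come last, and no rank changes.

**Join.** Take two streams, in each of which the long trains are reduced. Pool their trains, and interleave the two orders by size while preserving each of them.

We claim that, for each $i$, the trains that have an address in class $i$ and are not overdue all come from the same stream. Let $A$ and $B$ come from different streams, both with an address in class $i$, and let $A$ now precede $B$. By (3), the old rank of $A$ satisfies $r_A+\ell_A>2^{i-1}$. The rank of $B$ has grown by at least $r_A+\ell_A$. A car of $B$ fits in class $i$, so $b_B\le2^i$. Hence $B$ is overdue, which proves the claim.

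Take $\phi_i$ from the stream singled out by the claim, or arbitrarily if there is none. Then readdress all overdue trains.

**Fuse.** Let $A,B$ have the same length $\ell$, with $(1-\eta_\ell)x_A<x_B\le x_A$. Trim the fractions of $A$ to size $x_B$, and unite the two trains into one of length $2\ell$.

If they are long, $A$ is the earlier one. The new train takes the place of $B$ and receives fresh addresses. With $b=\ell/Q$, each $2b$-grid is a union of two $b$-grids, so delays below $P_0/b$ establish (I2). The trains between $A$ and $B$ lose $\ell$ in rank and are readdressed if overdue. No other rank changes.

**Reduce.** First sweep through the long trains in order, fusing the current train with an earlier one for as long as possible. The trains before the current one are then always reduced.

Next, fuse short trains for as long as possible. Whenever this produces a train of length $\ell_0$, *launch* it as follows. Make it a stream of its own with zero offsets, issue addresses, and delay each of its fractions by less than $P_0$ to obtain (I2). Join this stream to the rest, and sweep the long trains again.

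Each fusion lowers the number of trains, so the operation ends, and the resulting stream is reduced.

**Transmit.** Advance each clock by the delay given in Lemma 3 below, and advance $\phi_i$ by the delay of class $i$. This preserves (I2).

We start at $s$ with one fraction of size 1 and clock 0, and visit the nodes other than $d$ in topological order. At each node we join the incoming streams one at a time, reducing after each join. We then split, reduce each outgoing stream, and transmit it.

By induction and the monotonicity of $y_e$, fraction $p$ never has size above $\theta_p$. The stream on channel $e$ therefore has total size at most $KC_e$.

**Lemma 3.** *Consider a reduced stream satisfying (I1) and (I2) on a channel of capacity $C$. Suppose that its total size is at most $KC$, and let $S$ be the sum of the squared sizes of its fractions. Release a copy of each fraction at its clock plus $kP_0$, for $k=0,1,\dots$. There are a schedule and delays $\delta_p$, equal for all fractions in the same class, such that each copy of $p$ is received within $\delta_p$ of its release and*

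$$\sum_p \mathrm{size}(p)\,\delta_p\le12Q^8S/C.$$

*Proof.* The proof is given in Appendix A. □

Define the *cost* of a delay as its duration times the current size of the delayed fraction. The next lemma is the reason that the size of the network does not enter the result.

**Lemma 4.** *Over the whole network, the total size trimmed is at most $6/Q$. The total cost of the delays caused by readdressing and by fusions of long trains is at most $85P_0/Q^2$.*

*Proof.* The proof is given in Appendix B. □

*4) The main result:* We can now characterize the achievable region.

**Theorem 2.** *There is a universal constant $c$ such that the following holds for every network of Sec. II-A.*

*(a) If $(P,T)$ is achievable, then some allocation satisfies $K\le\min\{P,T\}$ and $R\le T$.*

*(b) For every allocation $\theta$ and every $0<\varepsilon\le1$, there is an achievable pair with*

$$P\le(1+\varepsilon)K(\theta),\qquad T\le(1+\varepsilon)K(\theta)+c\,\varepsilon^{-9}R(\theta). \tag{4}$$

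*Proof.* (a) Average the allocations of the first $N$ files. By Lemma 1 and convexity, the average has $K\le T$ and $R\le T$. These files are carried within time $(N-1)P+T$, so it also has $K\le P+T/N$. Take a limit point as $N\to\infty$.

(b) Replace $\theta$ by a minimizer of $R$ with the same loads, and run the construction. Let $W$ be the total cost of all delays except the initial delays, each below $P_0$, imposed at launches. By Lemmas 3 and 4,

$$W\le85P_0/Q^2+12Q^8R. \tag{5}$$

The fractions that reach $d$ have total size at least $1-6/Q$. Train lengths never decrease, so each line of descent passes through at most one launch. A fraction $q$ at $d$ thus has clock at most $P_0+w_q$, where $w_q$ is the sum of the other delays of $q$ and its ancestors.

At every stage, the size of a fraction is at least the total final size of its descendants at $d$. Hence $\sum_q\mathrm{size}(q)w_q\le W$. Discard the fractions with $w_q>QW$. By Markov's inequality, those remaining have total size $\mu\ge1-7/Q$, and they arrive by time $P_0+QW$.

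Shrink every fraction to the total size of its remaining descendants at $d$, and keep the timetable. The sizes now obey the conservation law in (1), and no transmission has become longer. This gives a valid schedule for files of size $\mu$ with period $P_0$.

Dividing all sizes and times by $\mu$ yields $P=P_0/\mu$ and $T=(P_0+QW)/\mu$. For $Q\ge128/\varepsilon$,

$$\frac{(1+8/Q)(1+86/Q)}{1-7/Q}\le1+\varepsilon. \tag{6}$$

So $P\le(1+\varepsilon)K$ and $T\le(1+\varepsilon)K+13Q^9R$. This is (4) with $c=13\cdot256^9$. □

**Corollary 1.** *Every network of Sec. II-A satisfies $\Lambda\le\tau^*\le(2+c)\Lambda$. If a sequence of such networks has allocations with $KC_{\rm cut}\to1$ and $RC_{\rm cut}\to0$, then $\tau^*C_{\rm cut}\to1$.*

*Proof.* Combine Lemma 1 with (4). Take $\varepsilon=1$ for the first claim and $\varepsilon$ arbitrarily small for the second. □

The next result removes suspension, using frequency division as in [1, Sec. III].

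**Corollary 2.** *Suppose that transmissions cannot be suspended, but that each channel may be divided into fixed sub-bands whose capacities sum to at most $C_e$. Then Theorem 2(b) holds with $c\,\varepsilon^{-9}$ replaced by $O(\varepsilon^{-14}\log(2|V|/\varepsilon))$. The scheme uses $O(\log(2|V|/\varepsilon))$ FIFO sub-bands per channel, and each fraction still sends at most one piece over each channel.*

*Proof.* The proof is given at the end of Appendix A. □

Theorem 2 also extends to time division in the sense of [1, Lemma 3], where each fraction may send up to $k_e$ pieces over channel $e$. Represent the channel by $k_e$ parallel edges, use $C_e$ for each of them in $R$, and use their total load in $K$. In the construction, join and reduce their streams before transmitting. The proofs are otherwise unchanged.

### C. Discussion of Computational Complexity

The definition of $\Lambda$ has one variable per path, but it can be compressed. For $P\ge1/C_{\rm cut}$, let

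$$R^*(P)\triangleq\min\{R(\theta):K(\theta)\le P\}.$$

**Theorem 3.** *For rational data and $0<\varepsilon\le1$, there is a convex quadratic program whose size is polynomial in the input length and $1/\varepsilon$, and whose value lies in $[R^*(P),(1+\varepsilon)R^*(P)]$.*

*Proof.* The proof is given in Appendix C. □

Convex quadratic programs are solvable in polynomial time [19]. Moreover $R\le|V|K$, because $\theta_p/C_p\le K$ and the paths of any given length have total size at most 1. Thus $\Lambda=\min_P\max\{P,R^*(P)\}$ lies between $1/C_{\rm cut}$ and $|V|/C_{\rm cut}$. Since $R^*$ is nonincreasing, bisection approximates $\Lambda$ within any fixed factor above 1. By Corollary 1, the value of $\tau^*$ is computable within a universal factor in polynomial time. The schedule itself, like those in [1], may contain exponentially many fractions.

## IV. PERFORMANCE GAIN BY PIPELINED ALLOCATION

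### A. Gain from Receive Diversity

A condition that can be checked at each relay already makes the number of hops irrelevant.

**Corollary 3.** *Let $f$ be a unit flow with congestion $K$, in which no relay receives more than a share $\beta<1$ of its inflow over a single channel. Then $\tau^*\le(2+c/(1-\beta))K$.*

*Proof.* Use the proportional allocation, and let $f_v$ be the inflow of $v$. For a used path $p=e_1\cdots e_h$ through the relays $v_1,\dots,v_{h-1}$,

$$\theta_p=f_{e_h}\prod_{j<h}\frac{f_{e_j}}{f_{v_j}}\le\beta^{h-1}f_{e_h}.$$

So $\theta_p/C_p\le\beta^{h-1}K$. The paths of length $h$ have total size at most 1, which gives $R\le K/(1-\beta)$. Apply (4) with $\varepsilon=1$. □

Consider the homogeneous tandem of [1], with $n$ relays and $m\ge2$ unit channels per hop. Corollary 3 gives $\tau^*=\Theta(1/m)$ uniformly in $n$. In contrast, $\mathcal M_{\rm local}$ needs $(n+1)/m$. The latency of $\mathcal M_{\rm global}$ obeys $u_n=u_{n-1}/(1-(1+u_{n-1})^{-m})$ with $u_0=1/m$, and it tends to infinity.

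This difference is not caused by our service rules. Under the rules of [1] with equal splitting, the $h$th relay from the source receives batches at intervals $m^{-h}$ and clears each in time $m^{-h}$. The latency is therefore $1/m+\sum_{h=1}^nm^{-h}$. For $m=2$ and $n=3$ this is $1.375$, whereas $u_3\approx1.553$. The recursion of [1, Theorem 2] treats all downstream hops as one server that holds one fraction at a time, so it does not give the minimum over all allocations.

### B. Gain from Size-Dependent Splitting

The formulation in [1] assigns one vector of splitting proportions to each hop and applies it to every fraction. This restriction is costly even if the vectors are chosen optimally.

**Proposition 1.** *For every integer $L\ge2$, there is a tandem network with $2L$ hops and $\tau^*\le2+3c$, on which every scheme with one fixed vector per hop has latency at least $\frac13\log_2L$.*

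*Proof.* Each of the first $L$ hops has a fast channel of capacity $L$ and a slow channel of capacity $1/L$. Each of the last $L$ hops has one channel of capacity 1.

Let the fraction that has used only fast channels shed an amount $1/L$ onto each slow channel, and let all other fractions avoid the slow channels. Then $K=1$. The fast channels, the slow channels, and the last $L$ hops each contribute at most 1 to $R$. Now (4) gives the upper bound.

With fixed vectors and latency $T$, each slow channel receives a proportion of at most $T/L$. If $T>L/2$, the claim holds. Otherwise the all-fast fraction has size at least $(1-T/L)^L\ge4^{-T}$. It must cross the last $L$ hops undivided, so $L\le T4^T\le8^T$. □

## V. AVERAGE LATENCY FOR TANDEM NETWORKS WITH NAKAGAMI-$m$ FADING

Lower bounds on the average latency of two schemes over two hops are given in [1]. Because the coefficient of $K$ in (4) is arbitrarily close to 1, we can find the exact asymptotics of the optimum over many hops.

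Take $n$ relays and $m\ge2$ channels per hop. The capacities are independent copies of $\log_2(1+\xi g)$, where $\xi>0$ and $g$ is gamma distributed with mean 1 and shape $M\ge1$. We assume that they are known and remain fixed during the transfer.

**Proposition 2.** *Let $a=mM$. As $n\to\infty$ with $m$, $M$, and $\xi$ fixed,*

$$\mathbb E[\tau^*]\sim\Gamma\Big(1-\frac1a\Big)\,\frac{M\ln2}{\xi}\Big(\frac{n}{\Gamma(a+1)}\Big)^{1/a}.$$

*Proof.* Number the hops from the source. Let $S_h$ be the sum capacity of hop $h$, and split according to $\alpha_{h,k}=C_{h,k}/S_h$. Then

$$K=\max_hS_h^{-1}=1/C_{\rm cut},\qquad R=\sum_hS_h^{-1}\prod_{j<h}\|\alpha_j\|_2^2 .$$

The sum of the $m$ gains in a hop is gamma distributed with shape $a$ and rate $M$. As $x\downarrow0$, it follows that

$$\Pr(S_h\le x)\sim\kappa x^a,\qquad \kappa=\frac{(M\ln2/\xi)^a}{\Gamma(a+1)}.$$

Since $a>1$, we have $\mathbb E[S_h^{-1}]<\infty$. Also $\mathbb E\|\alpha_j\|_2^2<1$, so by independence $\mathbb E[R]$ is bounded in $n$.

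For $y>0$, $\Pr(K>(\kappa n)^{1/a}y)\to1-\exp(-y^{-a})$. By the union bound, these probabilities are dominated by $\min\{1,O(y^{-a})\}$. Integration gives $\mathbb E[K]\sim\Gamma(1-1/a)(\kappa n)^{1/a}$. Finally,

$$\mathbb E[K]\le\mathbb E[\tau^*]\le(1+\varepsilon)\mathbb E[K]+c\,\varepsilon^{-9}\mathbb E[R]$$

for every $0<\varepsilon\le1$, and the claim follows. □

For comparison, the best batch scheme has average latency $(n+1)\mathbb E[S_1^{-1}]$ by Theorem 1.

## VI. CONCLUSIONS

In acyclic store-and-forward networks with per-channel queues and suspendable transmissions, the minimum latency is determined, up to a universal factor, by congestion and by resistance on the tree of paths. The same two quantities describe the latency of a periodic stream of files, with an arbitrarily small loss of throughput. Without pipelining, the answer is exactly the resistance $R_G$ of the graph itself. Three questions remain open: whether a universal factor is possible without suspension, how small the constant can be made, and whether a similar law holds for several source–destination pairs.

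## APPENDIX A
## PROOFS OF LEMMA 3 AND COROLLARY 2

*Short trains.* The stream is reduced, so the sizes $x_A\le z$ of the trains of length $\ell$ sum to at most $z/\eta_\ell$. The short fractions of size at most $z$ therefore have total size at most

$$\sum_{\ell<\ell_0}\frac{\ell z}{\eta_\ell}=zQ\sqrt{\ell_0}\sum_{\ell<\ell_0}\sqrt\ell\le c_0z,\qquad c_0\triangleq3Q^6. \tag{7}$$

In particular, all short fractions together have size at most $c_0\sqrt S$. Each is released at most $1+t/P_0$ times in an interval of length $t$.

*Long trains.* Let $\bar x(a)=x_A$ on the interval (3) of each long train $A$, and let $\bar x=0$ beyond the last interval. This function is nonincreasing on $[0,\infty)$, and a fraction with address $a$ has size $\bar x(a)$. Put $s_i=\bar x(2^i)$. Comparison with the integral over $[2^{i-1},2^i]$ gives

$$\sum_{i\ge0}2^is_i\le2\int\bar x,\qquad\sum_{i\ge0}2^is_i^2\le2\int\bar x^2\le4S. \tag{8}$$

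Every address is at least $\ell_0/Q\ge Q$. We can thus divide each occupied class $i$ into $Q$ blocks of $h=2^i/Q$ consecutive addresses. By (I2), the clocks in a block are distinct points of an $h$-grid. The block therefore releases at most $1+th/P_0$ fractions in time $t$, each of size at most the value of $\bar x$ at its first address. Except in the first block, $h$ times this value is at most the integral of $\bar x$ over the preceding block. So in time $t$, class $i$ releases data of total size at most

$$\rho_it+Qs_i,\qquad\rho_i\triangleq\frac1{P_0}\Big(\frac{2^is_i}{Q}+\int_{2^i}^{2^{i+1}}\bar x\Big). \tag{9}$$

The integral of $\bar x$ is $\sigma$ times the total size of the long trains. By (8), the rates of all classes and all short fractions sum to at most

$$(1+2/Q)\,\sigma KC/P_0\le(1-1/Q)\,C. \tag{10}$$

*Priorities.* Give class $i$ the key $s_i$, and give each short fraction its size as key. The channel always serves a waiting fraction of smallest key. Ties between classes go to the higher class.

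Class $i$ then competes only with classes $j\ge i$ and with short fractions of size at most $s_i$. By (7), (9), and (10), this traffic releases at most $(1-1/Q)Ct+B_i$ in time $t$, where

$$B_i=Q\sum_{j\ge i}s_j+c_0s_i.$$

A busy period of this traffic of length $t$ satisfies $Ct\le(1-1/Q)Ct+B_i$. We may therefore take the delay of class $i$ to be $QB_i/C$. In the same way, a short fraction of size $z$ may be given the delay $QB(z)/C$, where

$$B(z)=Q\sum_{j\ge0}s_j+c_0z.$$

*Total cost.* The Cauchy–Schwarz inequality and (8) give $\sum_js_j\le3\sqrt S$ and

$$\sum_i2^is_i\sum_{j\ge i}s_j=\sum_{k\ge0}2^{-k/2}\sum_i\big(2^{i/2}s_i\big)\big(2^{(i+k)/2}s_{i+k}\big)\le14S.$$

Class $i$ has total size at most $2^is_i$. The cost is therefore at most

$$\frac QC\big(14QS+4c_0S+3Qc_0S+c_0S\big)\le\frac{4Q^2c_0S}{C}=\frac{12Q^8S}{C}.$$

This proves Lemma 3. □

*Proof of Corollary 2.* Only the transmit step changes. Let $i_0$ be the least integer with $2^{i_0}\ge8Q^4|V|$. Use one sub-band for the short fractions, one for each class $i<i_0$, and a last one for all classes $i\ge i_0$.

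Give each sub-band the rate of its traffic plus a margin. The margin is $C/(2Q)$ for the last sub-band and $C/(2Q(i_0+1))$ for each of the others. This is feasible by (10). If the traffic of a sub-band releases at most $\rho t+B$ in time $t$, then its busy periods, and hence its FIFO delays, are at most $B$ divided by the margin.

For the last sub-band, (8) gives $B=Q\sum_{i\ge i_0}s_i\le4Q2^{-i_0}KC$, so its delay is at most $K/(Q^2|V|)$. Since $\sum_ef_e\le|V|$, these delays cost at most $K/Q^2$ over the whole network.

The other sub-bands of a channel cost at most $2Q(i_0+1)(4Q+c_0^2)S/C$. Thus (5) becomes

$$W\le86P_0/Q^2+O(Q^{13}i_0)R.$$

The proof of Theorem 2(b), including (6), now applies. □

## APPENDIX B
## PROOF OF LEMMA 4

Fix $\ell$. The total size of all trains of length at most $\ell$, over all current streams, starts at 1 and never increases. A fusion of two trains of length $\ell$ lowers it by $\ell(x_A+x_B)$. Therefore

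$$\sum_{\text{fusions at length }\ell}\ell\,(x_A+x_B)\le1. \tag{11}$$

Such a fusion trims at most $\eta_\ell\ell x_A$, so the total trimmed is at most $\sum_\ell\eta_\ell\le6/Q$.

A fusion of long trains delays $2\ell$ fractions of size $x_B$, each by less than $QP_0/\ell$. By (11), these delays cost at most

$$2QP_0\sum_{\ell\ge\ell_0}\ell^{-1}=4P_0/Q^4\le P_0/Q^2. \tag{12}$$

It remains to bound the cost of readdressing overdue trains.

*Reduction to rank changes.* Let $D$ be the sum of $x_A\min\{1,|\Delta|/\ell_A\}$ over all events in which the rank of a long train $A$ changes by $\Delta$. Give each long train the credit

$$x_A\min\{1,\,2\cdot\mathrm{drift}/b_A\}.$$

A change of rank raises this credit by at most $2Q$ times its contribution to $D$. Splitting conserves the total credit, because $\sum_ey_e(x)=x$. Newly formed trains have no credit. Readdressing an overdue train removes credit $x_A$ and costs at most $\ell_Ax_AP_0/b_A=QP_0x_A$. The total cost of readdressing is therefore at most

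$$2Q^2P_0D. \tag{13}$$

Put $\lambda=Q/\sqrt{\ell_0}$, so that $1/\eta_\ell=\lambda\sqrt\ell$ for long trains. Summing geometric series shows that, for integers $u,t\ge0$,

$$\sum_{\ell\le u}\sqrt\ell\,\min\{1,t/\ell\}\le6\sqrt{\min\{u,t\}}. \tag{14}$$

*Rank changes at fusions.* When long trains $A$ and $B$ of length $\ell$ are fused, the trains between them are reduced and have sizes at most $x_A$. The sizes of those of length $\ell'$ sum to at most $x_A/\eta_{\ell'}$. By (14), the fusion contributes at most $6\lambda x_A\sqrt\ell$ to $D$. By (11), all fusions together contribute at most

$$6\lambda\sum_{\ell\ge\ell_0}\ell^{-1/2}\le21Q/\ell_0. \tag{15}$$

*Rank changes at joins.* For a stream, let $x_1\ge x_2\ge\cdots$ be the sizes of the fractions in its long trains, and let $N(z)$ count those of size at least $z$. Define the potential

$$\Phi\triangleq\int_0^\infty\sqrt{N(z)}\,dz=\sum_{k\ge1}x_k\big(\sqrt k-\sqrt{k-1}\big).$$

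Splitting preserves the order of sizes, so by the second expression it conserves the sum of the potentials of all streams. Transmission does not change this sum, and a fusion of long trains cannot raise it.

The sum starts at zero. A launch creates a stream of potential $x\sqrt{\ell_0}$, where $x$ is the size of the launched fractions. By (11) at length $\ell_0/2$, all launches together add at most $\ell_0^{-1/2}$.

A join of streams with counting functions $N_1,N_2$ lowers the sum by

$$\int\Big(\sqrt{N_1}+\sqrt{N_2}-\sqrt{N_1+N_2}\Big)\ge(2-\sqrt2)\int\sqrt{\min\{N_1,N_2\}}. \tag{16}$$

The drops at all joins therefore total at most $\ell_0^{-1/2}$.

In a join, a long train $A$ of the first stream gains at most $N_2(x_A)$ in rank. Associate with it the interval $((1-\eta_{\ell_A})x_A,\,x_A]$. On this interval, $N_1(z)\ge\ell_A$ and $N_2(z)\ge N_2(x_A)$. The intervals of trains of equal length are disjoint, because the long trains are reduced. By (14), the first stream contributes to $D$ at most

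$$\int\sum_{\ell_0\le\ell\le N_1(z)}\frac1{\eta_\ell}\min\Big\{1,\frac{N_2(z)}\ell\Big\}\,dz\le6\lambda\int\sqrt{\min\{N_1,N_2\}}.$$

The same bound holds for the second stream. By (16), the join contributes at most $21\lambda$ times its drop in potential. All joins together thus contribute at most $21\lambda\ell_0^{-1/2}=21Q/\ell_0$.

Together with (15), this gives $D\le42/Q^4$. By (13), readdressing costs at most $84P_0/Q^2$. Adding (12) completes the proof. □

## APPENDIX C
## PROOF OF THEOREM 3

A *profile* is a concave, nondecreasing, piecewise linear function on $[0,\infty)$ that vanishes at 0 and is eventually constant. Given a profile $F_e$ for each channel, put $F_s^{\rm in}(r)=\min\{r,1\}$ and

$$F_v^{\rm in}(r)=\max_{r_e\ge0,\ \sum r_e=r}\ \sum_{e\text{ entering }v}F_e(r_e)\quad(v\ne s),\qquad F_v^{\rm out}=\sum_{e\text{ leaving }v}F_e.$$

Call the family *feasible* if $F_e(\infty)\le PC_e$ for all $e$, and if $F_v^{\rm in}\le F_v^{\rm out}$ for all $v\ne d$, with equality at infinity. Its *energy* is $\sum_eC_e^{-1}\int(F_e')^2$.

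*From allocations to profiles.* Given $\theta$ with $K\le P$, let $F_e(r)$ be the total size of the $r$ largest fractions on $e$, interpolated linearly between integers. Then $F_v^{\rm in}$ is the corresponding function for the fractions at $v$. The $r$ largest of these send at most $F_e(r)$ over an outgoing channel $e$, so the family is feasible. Its energy is $R(\theta)$.

*From profiles to allocations.* Given a feasible family, let $u_e$ be the nonincreasing vector with entries $F_e(r)-F_e(r-1)$, for $r=1,2,\dots$. We pad all vectors with zeros to a common length. We use the Hardy–Littlewood–Pólya theorem [18]: a vector $x$ is majorized by $u$ if and only if $x=\Pi u$ for a doubly stochastic matrix $\Pi$.

Proceed in topological order, keeping the vector of sizes on each channel $e$ majorized by $u_e$. If this holds on the channels entering $v$, then feasibility shows that the vector $x$ of sizes at $v$ is majorized by the sum of the $u_e$ over the channels leaving $v$. Write $x=\Pi\sum_eu_e$, and send the pieces $\Pi u_e$ over $e$.

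The resulting allocation has loads $F_e(\infty)$, and

$$\|\Pi u_e\|_2^2\le\|u_e\|_2^2\le\int(F_e')^2.$$

Hence every feasible family has energy at least $R^*(P)$.

*Discretization.* Number the nodes $1,\dots,|V|$ in topological order. Let $\gamma=1+\varepsilon/(2|V|)$ and

$$\mathcal G=\{0\}\cup\{\gamma^j:-|V|\le j\le J\},$$

where $J$ is the least integer with $\gamma^J\ge2^{|E|}$. This grid has $O(|V||E|/\varepsilon)$ points, and $\gamma^J$ bounds the number of paths.

Take the profiles of an optimal allocation. For a channel $e$ leaving node $i$, let $\tilde F_e$ interpolate $r\mapsto F_e(\gamma^ir)$ linearly on $\mathcal G$ and be constant beyond $\gamma^J$. Then

$$F_e(\gamma^{i-1}r)\le\tilde F_e(r)\le F_e(\gamma^ir).$$

The upper bound follows from concavity. For $r\ge\gamma^{-|V|}$, the lower bound follows from monotonicity and the spacing of the grid. For smaller $r$ the interpolation is exact, since $F_e$ is linear on $[0,1]$.

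The channels entering node $v=i$ leave nodes numbered at most $i-1$. Consequently,

$$\tilde F_v^{\rm in}(r)\le F_v^{\rm in}(\gamma^{i-1}r)\le F_v^{\rm out}(\gamma^{i-1}r)\le\tilde F_v^{\rm out}(r).$$

The values at infinity are unchanged, so the new family is feasible. Rescaling multiplies $\int(F_e')^2$ by $\gamma^i\le1+\varepsilon$, and linear interpolation does not increase it. The minimum energy over feasible families with breakpoints in $\mathcal G$ therefore lies in $[R^*(P),(1+\varepsilon)R^*(P)]$.

*The program.* Use the values of the profiles on $\mathcal G$ as variables. The energy is a convex quadratic function. Concavity, monotonicity, the conditions at infinity, and the condition at $s$ are linear constraints.

At a relay, $F_v^{\rm out}$ is the minimum of its affine pieces $a+br$. Here $b\ge0$, and both $a$ and $b$ are linear in the variables. The inequality $F_v^{\rm in}(r)\le a+br$ holds for all $r$ exactly when

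$$\sum_{e\text{ entering }v}\ \max_{r\in\mathcal G}\big(F_e(r)-br\big)\le a.$$

With one auxiliary variable for each maximum, these are polynomially many linear constraints. □
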